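# High-Accuracy Optimal Transport from Gaussian Sources to Arbitrary Targets in Subpolynomially Many Scans Across Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-support solvers for optimal transport (OT) alternate between scans of the cost matrix and sparse restricted problems. We bound the number of scans needed for Gaussian-to-data transport, in every dimension. Consider $m$ independent Gaussian sources, $n$ arbitrary targets fixed in advance, and the squared Euclidean cost, and put $N=m+n$. We give a solver that, with high probability, reaches any inverse-polynomial duality gap, relative to the target diameter, using $\exp(O(\log^{7/8}N))$ scans and $N\exp(O(\log^{7/8}N))$ words of working memory. This holds for all marginals with a polynomially bounded common denominator. If the marginals are fixed in advance and the targets have polynomial aspect ratio, the returned plan is exactly optimal. The solver stores complete bipartite blocks of nearly tight edges. Its analysis rests on a packing theorem that holds for all polynomially bounded feasible potentials at once, including potentials fitted to the sample.

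**Index Terms:** Optimal transport, edge localization, streaming algorithms, Gaussian polytopes.

## I. Introduction

Optimal transport is used in generative modeling to pair Gaussian noise with data. Both point sets can be so large that the cost matrix must be recomputed whenever it is read.

Let $s_1,\dots,s_m\in\mathbb R^d$ be the sources and $d_1,\dots,d_n\in\mathbb R^d$ the targets, with positive probability vectors $\mathbf a,\mathbf b$ and costs $c_{ij}=|s_i-d_j|^2$. The discrete OT problem is

$$\min\Big\{\sum_{ij}c_{ij}X_{ij}:\ \mathbf X\ge0,\ \mathbf X\mathbf 1=\mathbf a,\ \mathbf X^\top\mathbf 1=\mathbf b\Big\}.\tag{1}$$

Put $N=m+n$. A *scan* reads the cost matrix once, column by column. Working memory excludes the read-only input, and a real number occupies one word.

The HELLO solver of Xia, Ding, Liang and Zhang [1] uses scans to locate edges and keeps only $O(N)$ of them. It solves Gaussian-to-ImageNet instances with over a million points in up to 8192 dimensions. Its convergence theorem gives finite termination without a rate. This leaves open whether few scans and little memory provably suffice for Gaussian-to-data transport, whatever the data and the dimension.

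**Related work.** Multiscale methods [2], HELLO, and recent exact solvers [3], [4] have strong empirical performance but no subpolynomial bound on the number of scans. Almost-linear minimum-cost flow [5] solves (1) when all $mn$ arcs are stored.

With near-linear memory, additive error $\varepsilon\max_{ij}c_{ij}$ can be reached in $\tilde O(1/\varepsilon)$ passes, and maximum-cardinality matching in $N^{3/4+o(1)}$ passes [6]. The bound of [7] for exact weighted matching is $\tilde O(N)$ passes on dense graphs. These results allow worst-case costs. We know of no published subpolynomial bound at inverse-polynomial accuracy for Gaussian sources and unrestricted targets.

Several of our tools are classical. We replace bicliques by stars [8], grow regions until their size stabilizes [9], and repeat approximate dual solves on reduced costs, as in scaling and boosting [10], [11]. Our disjoint-core argument is modeled on economic cap coverings [12], whose constants depend on the dimension. Lemma 6 can be viewed as a relative form of Nazarov's bound on the Gaussian boundary measure of a polytope [13].

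**Our approach.** Given feasible potentials, one scan groups the columns whose nearly tight rows are similar. Each group is represented by a *hub*, an auxiliary vertex joined to those rows and columns. The resulting network approximates every reduced cost from below, so solving it preserves dual feasibility and removes a definite fraction of the dual gap. The main work is to prove that the network is small.

Our contributions, for Gaussian sources and targets fixed in advance, are as follows.

- *Edge localization across dimensions.* Over polynomial ranges of scales and potentials, dissimilar columns have only $N^{1+o(1)}$ nearly tight entries in total (Theorem 2).
- *Convergence.* For marginals with a polynomial denominator, $N^{o(1)}$ scans and $N^{1+o(1)}$ memory give a feasible plan with a certified inverse-polynomial gap (Theorem 3).
- *Exactness.* The same bounds give the exact optimum for fixed marginals and targets of polynomial aspect ratio (Theorem 3).

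The results concern the solver below. They do not bound the iterations of HELLO's own update rule.

## II. Edge Localization with Hubs

### A. The Overall Framework

For potentials $(\mathbf f,\mathbf g)$, define the *slack* and the *row list* of column $j$ at scale $t$ by

$$r_{ij}=c_{ij}-f_i-g_j,\qquad I_j(t)=\{i:r_{ij}\le t\}.$$

The slack is the negative of the dual score in [1]. The potentials are feasible when $r\ge0$, and then the duality gap of a feasible plan $\mathbf X$ is $\langle r,\mathbf X\rangle$.

We use the parameters

$$\lambda=\ln N,\qquad \Gamma=e^{\lambda^{7/8}},\qquad K=2^{\lceil\lambda^{3/4}\rceil},\qquad A=\lceil\lambda^{1/8}\rceil,\qquad \kappa=(2K)^{A+2}.$$

Thus $\kappa=\Gamma^{O(1)}=N^{o(1)}$.

A *hub* consists of a row set $H$, a set of attached columns, and a price. It has an arc from each row of $H$ at that price, and a free arc to each attached column. Let $\tilde r_{ij}$ be the least price of a hub joining $i$ to $j$. Uncapacitated minimum-cost flow in this network is equivalent to OT with cost $\tilde r$.

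> **Algorithm 1.**
> **Input:** scan access to $c$, marginals with common denominator $M$, and tolerance $\varepsilon$.
>
> 1. In one scan, set $f_i=c_{i1}$ and $g_j=\min_i(c_{ij}-f_i)$, and record $R_0=\max_{ij}r_{ij}$.
> 2. Set $t_a=(2K)^a\varepsilon/(3\kappa^2)$. The *levels* run from $a=0$ to the first $a$ with $t_a\ge4MR_0$.
> 3. Build a hub network by Algorithm 2.
> 4. Solve OT with cost $\tilde r$. Obtain its value $\tilde G$, a plan $\mathbf X$ with $M\mathbf X$ integral, and optimal potentials $(\mathbf p,\mathbf q)$.
> 5. If $\kappa(\tilde G+t_0)\le\varepsilon$, return $(\mathbf X,\mathbf f,\mathbf g)$. Otherwise add $(\mathbf p,\mathbf q)$ to $(\mathbf f,\mathbf g)$, discard the network, and go to step 3.

### B. Dual-Guided Hub Construction

Call column $j$ *stable* at level $a$ if $I_j(t_a)\ne\emptyset$ and $|I_j(t_{a+1})|\le\Gamma|I_j(t_a)|$. A hub of level $a$ has price $t_{a-A}$ if $a\ge A$, and price $0$ otherwise.

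> **Algorithm 2 (one scan).** For each column $j$, and each level $a$ at which it is stable:
>
> 1. If an existing level-$a$ hub satisfies $I_j(t_a)\subseteq H\subseteq I_j(t_{a+2})$, attach $j$ to one such hub.
> 2. Otherwise, $j$ *founds* a level-$a$ hub with $H=I_j(t_{a+1})$ and is attached to it.

Neither algorithm uses coordinates. Correctness and the scan bound hold for every cost matrix.

**Proposition 1 (Approximation and certification).** *In every round,*

$$\tilde r_{ij}\le r_{ij}\le\kappa(\tilde r_{ij}+t_0)\qquad\text{for all }i,j.\tag{2}$$

*All slacks stay in $[0,4MR_0]$. Algorithm 1 stops after $O(\kappa\log(2+\kappa R_0/\varepsilon))$ scans and returns a feasible primal–dual pair with gap at most $\varepsilon$.*

### C. Size of the Network

Columns $j,k$ are *$(h,t)$-close* on a row set $R$ if

$$h^{-1}\le\frac{r_{ij}+t}{r_{ik}+t}\le h\qquad\text{for all }i\in R.$$

If $R$ is omitted, it is $[m]$. Closeness is preserved when $t$ increases.

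**Theorem 2 (Packing).** *Fix $C\ge1$. Let $d$ be arbitrary, fix targets of diameter $\Delta>0$, and draw the sources independently from $\mathcal N(0,I_d)$. With probability $1-O(1/N)$, the following holds for all potentials with $0\le r\le N^C\Delta$ and all $t\in[N^{-C}\Delta,N^C\Delta]$. If no two columns of $J\subseteq[n]$ are $(K,t)$-close, then*

$$\sum_{j\in J}|I_j(t)|\le N\Gamma^{O(1)}.$$

*The implied constants depend only on $C$.*

For potentials independent of the sources, a bound in expectation follows from a Harnack inequality for Gaussian polytopes (Lemma 6). Computed potentials are harder to handle, because their $n$ parameters can be fitted to a small set of rows. We show that a violation of the bound would place too many sources in a set that has both small Gaussian measure and a short description.

### D. Convergence Analysis

**Theorem 3 (Few scans in every dimension).** *In the setting of Theorem 2, the following hold with probability $1-O(1/N)$.*

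1. *For all positive marginals with common denominator at most $N^C$, Algorithm 1 with $\varepsilon=N^{-C}\Delta$ uses*
$$\exp(O(\log^{7/8}N))\ \text{scans}\qquad\text{and networks with}\qquad N\exp(O(\log^{7/8}N))\ \text{arcs}.$$
*It can be run in memory linear in the latter bound, and it returns a feasible primal–dual pair with gap at most $\varepsilon$.*
2. *Suppose also that the marginals are fixed in advance and $|d_j-d_k|\ge N^{-C}\Delta$ for $j\ne k$. With $\varepsilon=N^{-4C-6}\Delta$, the same bounds hold and the returned plan is the unique optimum of (1).*

The memory bound holds with any linear-space flow solver. Alternatively, one can use the randomized algorithm of [5], which solves minimum-cost flow with polynomially bounded integer data in almost-linear time, and recover potentials by negative-weight shortest paths [14]. With high probability, the memory and the work between consecutive scans are then $N^{1+o(1)}$, and the total time is $N^{2+o(1)}$ apart from cost evaluations.

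Proposition 1 and Theorem 3 are proved in Appendix A. Appendices B–E prove Theorem 2.

## III. Beyond the Standard Gaussian

Algorithm 1 is unaffected by adding row or column constants to the costs. The results therefore cover sources drawn from any $\mathcal N(\mu,\Sigma)$, with target distances measured by $|\Sigma^{1/2}(d_j-d_k)|$. Since $d$ is unrestricted, they also cover every cost matrix whose rows are i.i.d. Gaussian vectors, whatever the covariance between columns.

The event in Theorem 3(1) does not depend on the marginals. It thus applies throughout an outer iteration that reweights them adaptively, as the unbalanced-OT method of [1] does, provided their denominators remain polynomial.

## IV. Conclusion

For Gaussian sources and arbitrary fixed targets, inverse-polynomial accuracy requires only subpolynomially many scans and almost-linear memory, uniformly in the dimension. The bounds are asymptotic, and we make no claim about practical speed. It remains open whether polylogarithmic overhead suffices for arbitrary targets, and whether the targets may depend on the sources.

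## Appendix A. Analysis of the Solver

*Proof of Proposition 1.* Let $G$ be the OT value for the cost $r$. It equals the optimum of (1) minus the current dual objective. Initially $r\ge0$ and $G\le R_0$. Assume both at the start of a round.

*Range.* Some optimal plan has entries in $M^{-1}\mathbb Z$. Hence each row $i$ has an entry $r_{ij'}\le MR_0$, and each column $j$ has an entry $r_{i'j}\le MR_0$. The quantity $r_{ij}+r_{i'j'}-r_{ij'}-r_{i'j}$ does not depend on the potentials, so it is at most $2R_0$. Thus $r_{ij}\le4MR_0$.

*Approximation.* Let $a$ be the least level with $r_{ij}\le t_a$. Since $\Gamma^A>m$, and every column is stable at the top level, $j$ is stable at some level in $[a,a+A-1]$. Its hub at that level contains $i$. The price is $0$ if $a=0$, and at most $t_{a-1}<r_{ij}$ otherwise. Conversely, if a level-$a$ hub joins $i$ to $j$, then $r_{ij}\le t_{a+2}\le\kappa(\text{price}+t_0)$. This proves (2).

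*Progress.* Since $p_i+q_j\le\tilde r_{ij}\le r_{ij}$, the update preserves feasibility. By (2), $\tilde G\le G\le\kappa(\tilde G+t_0)$. The new value of $G$ is therefore

$$G-\tilde G\le\min\{G,\ (1-1/\kappa)G+t_0\}.$$

After the stated number of rounds, $G\le2\kappa t_0$ and the stopping test succeeds. At termination, $\langle r,\mathbf X\rangle\le\kappa(\tilde G+t_0)\le\varepsilon$. ∎

*Proof of Theorem 3.* With the required probability, $|\langle s_i,d_j-d_1\rangle|\le\lambda\Delta$ for all $i,j$. Then $R_0\le4\lambda\Delta$, and Proposition 1 gives the scan bound.

Suppose $b$ founds a level-$a$ hub and $j$ is $(K,t_a)$-close to $b$. Then

$$I_j(t_a)\subseteq I_b(t_{a+1})\subseteq I_j(t_{a+2}),$$

so $j$ cannot found a later hub at that level. Theorem 2, with a larger $C$, therefore applies to the founders of each level. By stability, their hubs have total size at most

$$\Gamma\sum_b|I_b(t_a)|\le N\Gamma^{O(1)}.$$

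There are $O(\lambda)$ levels, and each column is attached at most once per level. This bounds the network.

Processing a column takes time linear in this bound. Prices are polynomially bounded integer multiples of $t_0$. Pairing inflows with outflows at each hub turns an integral flow into a plan with no more entries than the network has arcs. Part 1 follows.

For part 2, fix an optimal plan $\mathbf X^\star$ with $M\mathbf X^\star$ integral. Suppose another plan with entries in $M^{-1}\mathbb Z$ has excess cost at most $\varepsilon$. Decompose their difference conformally into cycles of weight $1/M$. Each cycle has nonnegative cost, so adding one of them to $\mathbf X^\star$ gives a feasible plan $\mathbf X'$ with excess at most $\varepsilon$. Some row $i$ of this cycle moves mass $1/M$ between distinct targets $j$ and $k$.

For a fixed triple $(i,j,k)$, condition on everything except the coordinate $\xi$ of $s_i$ along $d_j-d_k$. The function

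$$V(\xi)=\max_{\mathbf X}\ 2\sum_{i',j'}X_{i'j'}\langle s_{i'},d_{j'}-d_1\rangle$$

is convex, with slopes in $[-2\Delta,2\Delta]$. The lines belonging to $\mathbf X^\star$ and $\mathbf X'$ have slopes differing by at least $\zeta=2N^{-2C}\Delta$. At $\xi$, the first touches $V$ and the second is within $\varepsilon$ of it. With $u=2\varepsilon/\zeta$, this forces

$$V'(\xi+u)-V'(\xi-u)\ge\zeta/2.$$

The left side integrates over $\xi$ to at most $8u\Delta$. The event thus has probability at most $32\varepsilon\Delta/\zeta^2=8N^{-6}$. A union bound over the triples shows that every other plan with entries in $M^{-1}\mathbb Z$, and in particular every other vertex, has excess greater than $\varepsilon$. ∎

## Appendix B. Gaussian Preliminaries

From now on, $N$ is large in terms of $C$, and $\gamma$ is the standard Gaussian measure. Divide slacks and scales by $2\Delta$. With $y_j=(d_1-d_j)/\Delta$, every slack matrix has the form

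$$r_{ij}=\ell_j(s_i)-\alpha_i,\qquad \ell_j(x)=\langle y_j,x\rangle+\beta_j,\qquad\beta_1=0.$$

Call a vector *$k$-sparse* if it is a linear combination of at most $k$ differences $y_j-y_{j'}$. Define

$$T=\{x:|\langle x,w\rangle|\le\tau|w|\text{ for every }30\lambda\text{-sparse }w\}.$$

This set is convex. It constrains the projections of $x$ onto $e^{O(\lambda^2)}$ subspaces of dimension at most $30\lambda$. By Gaussian concentration, a suitable $\tau=\Theta(\lambda)$ gives $\gamma(T)\ge1-N^{-10}$.

Let $t_*$ be the largest power of two not exceeding $N^{-C}/2$. A *symbol* is an integer of absolute value at most $N^{2C+2}$. It can encode an index or a multiple of $t_*$. The next lemma is a standard Occam bound [15].

**Lemma 4 (Counting).** *Fix a rule, depending only on the targets, that assigns a measurable set to each string of symbols. With probability $1-O(1/N)$, all sources lie in $T$, and every set $Z$ described by $p\ge1$ symbols contains at most $2m\gamma(Z)+O(p\lambda)$ sources.*

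*Proof.* The number $n_Z$ of sources in a fixed set satisfies $\mathbb Ee^{n_Z}\le e^{2m\gamma(Z)}$. Apply Markov's inequality, and sum over the $e^{O(p\lambda)}$ strings of each length $p$. ∎

We apply this to three kinds of sets: the slab intersections and Jacobian superlevel sets of Appendix D, and the unions of polytopes of Appendix E. Condition on this event for the rest of the paper.

**Lemma 5 (Normalization).** *Let $\psi_a$ be finitely many affine functions with $1$-sparse gradients $w_a$. There is an index set $\mathcal A$ of size at most $\lceil4\lambda\rceil$ with the following properties. Put*

$$Z=\{x:|\psi_a(x)|\le1\ \ \forall a\in\mathcal A\},\qquad Q=I+\sum_{a\in\mathcal A}w_aw_a^\top,\qquad\|w\|_*=|Q^{-1/2}w|.$$

*Then either $\gamma(Z)\le N^{-4}$, or $\|w_a\|_*\le5$ for every $a$. Moreover,*

$$|\langle w,x-x'\rangle|\le4\tau\|w\|_*\qquad\text{for all }x,x'\in Z\cap T\text{ and all }24\lambda\text{-sparse }w.\tag{3}$$

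*Proof.* Starting from the empty set, add an index with $\|w_a\|_*>5$ as long as one exists, stopping after $\lceil4\lambda\rceil$ additions. Each addition multiplies $\det Q$ by at least $26$. Hence

$$\gamma(Z)\le e^{|\mathcal A|/2}\int e^{-\frac12\sum_{\mathcal A}\psi_a^2}\,d\gamma\le e^{|\mathcal A|/2}(\det Q)^{-1/2}\le e^{-|\mathcal A|}.$$

This gives the alternative.

For (3), the vector $v=Q^{-1}w$ is $30\lambda$-sparse, and $\|w\|_*^2=|v|^2+\sum_{\mathcal A}\langle w_a,v\rangle^2$. Writing $w=Qv$ gives

$$|\langle w,x-x'\rangle|\le2\tau|v|+2\sum_{\mathcal A}|\langle w_a,v\rangle|\le4\tau\|w\|_*.\qquad∎$$

## Appendix C. A Harnack Inequality for Gaussian Polytopes

The next lemma says that half of a polytope is far from all of its facets simultaneously, even when the polytope is very thin.

**Lemma 6.** *Let $P=\{x:\psi_a(x)\ge0\ \forall a\}$ be defined by at most $N$ affine functions with $1$-sparse gradients, and suppose $\gamma(P)\ge N^{-3}$. Then*

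$$\operatorname{core}(P)=\Big\{z:\psi_a(z)\ge\lambda^{-23}\sup_{P\cap T}\psi_a\ \ \forall a\Big\}$$

*is a subset of $P$ of measure at least $\gamma(P)/2$.*

*Proof.* Discard the constant functions. Put $P'=P\cap T$ and rescale so that $\sup_{P'}\psi_a=1$. These suprema are finite by the definition of $T$, and positive because $\gamma(P')\ge N^{-3}/2$.

*Step 1: normalization.* Apply Lemma 5. Since $P'\subseteq Z$, the second alternative holds. Let $\gamma'$ be the probability measure proportional to $e^{-\frac12\sum_{\mathcal A}\psi_a^2}\gamma$. It is Gaussian with covariance $Q^{-1}$. The unnormalized mass of $P'$ is at least $N^{-6}$, and the total unnormalized mass is at most $1$. Therefore

$$\gamma'(P')\ge N^{-6},\qquad\gamma\ge N^{-6}\gamma'.$$

Use affine coordinates in which $\gamma'$ is standard. The gradients, still denoted $w_a$, now satisfy $|w_a|\le5$. Inequality (3) holds on $P'$, with the Euclidean norm, for combinations of at most $24\lambda$ gradients.

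*Step 2: good points.* Put $\theta=\lambda^{-4}$ and $z'=\sqrt{1-\theta^2}\,z+\theta\xi$, where $\xi$ is an independent standard Gaussian. Call $z\in P'$ *good* if

$$|\langle w_a,z\rangle|\le\lambda\ \text{ for all }a,\qquad\Pr(z'\in P\mid z)\ge N^{-7}.$$

The first condition fails on a set of measure less than $N^{-7}$. Let $P''\subseteq P$ be the set where the second fails. The Ornstein–Uhlenbeck operator is the square of a self-adjoint Markov operator, so for $z\sim\gamma'$,

$$\gamma'(P'')^2\le\Pr(z,z'\in P'')\le N^{-7}\gamma'(P'').$$

The good points thus have measure at least $N^{-6}-2N^{-7}\ge N^{-7}$.

*Step 3: nearby facets do not oppose each other.* Fix a good $z$, and call $a$ *near* if $\psi_a(z)\le\theta^2$. We claim that every convex combination of near gradients has norm greater than $\theta$.

Condition $\xi$ on $z'\in P$. The resulting law is log-concave and has relative entropy at most $7\lambda$ with respect to the standard Gaussian. Let $\mu$ be its mean and $e_k$ its covariance eigenvalues. Since Gaussians maximize entropy for given moments,

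$$|\mu|^2+\sum_k(e_k-1-\ln e_k)\le14\lambda.$$

So at most $23\lambda$ eigenvalues are below $1/4$. Let $\Pi$ project onto their eigenspaces, and put $\Pi^\perp=I-\Pi$.

The standard deviation of a nonnegative log-concave random variable is at most its mean [16]. Applying this to $\psi_a(z')$ for a near index $a$ gives

$$\tfrac\theta2|\Pi^\perp w_a|\le2\lambda\theta^2+\theta\langle w_a,\mu\rangle.$$

Suppose a convex combination $\sum p_aw_a$ of near gradients has norm at most $\theta$. Then $\sum p_a|\Pi^\perp w_a|\le5\lambda\theta$. Apply Carathéodory's theorem to the vectors $(\Pi w_a,|\Pi^\perp w_a|)$. It gives convex weights $p'$ on at most $24\lambda$ near indices with

$$\Big|\sum p'_aw_a\Big|\le6\lambda\theta.$$

By (3), $\sum p'_a\psi_a\le\theta^2+24\tau\lambda\theta=O(\lambda^{-2})$ throughout $P'$. But its supremum on $P'$ is at least $\max_a p'_a\ge1/(24\lambda)$. This contradiction proves the claim.

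*Step 4: an inward shift from a short list.* We use the perceptron argument [17]. Start with $v=0$. While some near $a$ has $\langle w_a,v\rangle<1$, add $w_a$ to $v$. After $k$ additions,

$$k\theta\le|v|\le\sqrt{27k}.$$

The process therefore stops with $k\le27/\theta^2$ and $|v|\le27/\theta$.

Put $\eta=\theta^3/270$, and write $P_u=\{x:\psi_a(x)\ge u\ \forall a\}$. The shift $\eta v$ increases each near function by at least $\eta$. It decreases every other function by at most $\theta^2/2$. Hence $z+\eta v\in P_\eta$.

There are only $e^{O(\lambda^9)}$ possible vectors $v$. For one of them, $\gamma'(P_\eta-\eta v)\ge e^{-O(\lambda^9)}$. Since $|\eta v|\le1$, the Cauchy–Schwarz inequality gives $\gamma'(P_\eta-\eta v)^2\le e\,\gamma'(P_\eta)$. Consequently $\gamma(P_\eta)\ge e^{-O(\lambda^9)}$.

*Step 5: interpolation.* By log-concavity of $\gamma$, with $\alpha=\lambda^{-10}$,

$$\gamma(P_{\alpha\eta})\ge\gamma(P)^{1-\alpha}\gamma(P_\eta)^\alpha\ge\gamma(P)/2.$$

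Finally, $\alpha\eta\ge\lambda^{-23}$. ∎

## Appendix D. Few Rows Have Many Sharp Ties

In this appendix, the offsets $\beta_j$ and the scales $S,t$ are multiples of $t_*$, each encoded by one symbol.

**Lemma 7.** *Suppose $0\le r\le S$ on $R\times W$, and $0<t\le16S/K$. Suppose $W$ is partitioned into classes such that columns $j,k$ in different classes satisfy*

$$\max_{i\in R}|r_{ij}-r_{ik}|\ge\zeta S,\qquad\zeta=e^{-\lambda^{3/5}}.$$

*Call $i\in R$ crowded if at least $\Gamma$ classes contain a column $j$ with $r_{ij}\le t$. Then there are $O(|W|\lambda^2)$ crowded rows.*

*Proof.* Assume $W\ne\emptyset$ and fix $b\in W$. Apply Lemma 5 to $\psi_j=(\ell_j-\ell_b)/S$ for $j\in W$. The sources indexed by $R$ lie in $Z\cap T$. If $\gamma(Z)\le N^{-4}$, Lemma 4 gives $|R|=O(\lambda^2)$. We may therefore assume that $\|w_j\|_*\le5$ for all $j$.

*A set of small measure.* Put $\delta=t/S$ and define the smooth convex function

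$$u(x)=\delta\ln\sum_{\text{classes }c}\Big(\sum_{j\in c}e^{-\lambda\psi_j(x)/\delta}\Big)^{1/\lambda}.$$

Let $\pi=\pi(x)$ be the following distribution on $W$. First choose a class in proportion to its outer summand, and then choose a column in it in proportion to its inner summand. Differentiation and the law of total covariance give

$$\nabla u=-\mathbb E_\pi w_j,\qquad\nabla^2u\succeq\delta^{-1}\operatorname{Cov}_\pi(w_j).$$

The map $x\mapsto x+Q^{-1}\nabla u(x)$ is injective, because $Q$ times this map is the gradient of a strictly convex function. This is Minty's parametrization [18]. Its Jacobian is

$$\mathcal J(x)=\det\big(I+Q^{-1/2}\nabla^2u(x)\,Q^{-1/2}\big).$$

The displacement is a convex combination of the vectors $-Q^{-1}w_j$, which are $30\lambda$-sparse and have norm at most $5$. On $T$, it lowers the Gaussian density by a factor of at most $e^{5\tau+13}$. A change of variables gives $\int_T\mathcal J\,d\gamma\le e^{5\tau+13}$.

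Put $q=5\tau+13+\lambda=O(\lambda)$. The set $\{x\in T:\ln\mathcal J(x)\ge q\}$ has measure at most $1/N$ and is described by $O(|W|+\lambda)$ symbols. By Lemma 4 it contains $O(|W|\lambda^2)$ sources. It remains to show that it contains every crowded source.

*Crowded rows have a large Jacobian.* Let $i$ be crowded and take $\pi=\pi(s_i)$. After a common factor is cancelled, class $c$ has weight $(\sum_{j\in c}e^{-\lambda r_{ij}/t})^{1/\lambda}$. Every weight is at most $e$, and at least $\Gamma$ of them are at least $1/e$. The conditional probability of a column within its class is at most its own $1/\lambda$ power. Hence

$$\pi(c)\le e^2/\Gamma,\qquad\pi(j)\le e^{1-r_{ij}/t}/\Gamma.$$

In particular, the columns with $r_{ij}>\zeta S/2$ have total mass less than $1/4$.

Suppose $\ln\mathcal J(s_i)<q$. Put $z_j=Q^{-1/2}w_j$, so that $|z_j|\le5$. The eigenvalues $e_k$ of $\operatorname{Cov}_\pi(z_j)$ satisfy $\sum_k\ln(1+e_k/\delta)<q$. At most $2q/\ln(1/\delta)=O(\lambda^{1/4})$ of them exceed $\sqrt\delta$, and the others sum to at most $2q\sqrt\delta$. By Markov's inequality, mass at least $3/4$ lies within distance $(8q\sqrt\delta)^{1/2}$ of an affine subspace of dimension $O(\lambda^{1/4})$.

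We can therefore choose one column from each of at least $\Gamma/(2e^2)$ classes, such that all chosen columns are this close to the subspace and satisfy $r_{ij}\le\zeta S/2$. For two chosen columns $j,k$, the function $\psi_j-\psi_k$ changes by at least $\zeta/2$ between $s_i$ and some other source indexed by $R$. By (3),

$$|z_j-z_k|\ge\frac{\zeta}{8\tau}\ge4(8q\sqrt\delta)^{1/2}.$$

Their projections onto the subspace are thus $\zeta/(16\tau)$-separated and lie in a ball of radius $5$. A volume bound limits their number to

$$O(\tau/\zeta)^{O(\lambda^{1/4})}=e^{O(\lambda^{17/20})}<\Gamma/(2e^2),$$

a contradiction. ∎

## Appendix E. Proof of the Packing Theorem

Since $s_1\in T$, we have $|\beta_j|\le N^C+\tau$. Round each $\beta_j$ up to a multiple of $t_*$, and replace $t$ by the power of two in $[2t,4t)$. The slacks remain nonnegative, and the lists $I_j(t)$ can only grow. Each quantity $r_{ij}+t$ grows by a factor between $1$ and $5$. Hence no two columns of $J$ are now $(K/8,t)$-close.

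Discard the columns with empty lists, and give column $j$ the weight $|I_j(t)|$.

Let $h$ be the power of two in $[9\lambda^{23},18\lambda^{23})$. Set

$$D=\lceil\lambda^{9/16}\rceil,\qquad B=(4h)^{D+1},\qquad S_l=\frac{Kt}{16}B^{L-l}\quad(0\le l\le L),$$

where $L$ is the least positive integer for which $S_0\ge\max r$. Then

$$L=O(\lambda^{7/16}),\qquad B^2\le e^{\lambda^{3/5}},\qquad S_L/B\ge t.$$

All scales below are powers of two and can be encoded by one symbol.

### Step 1: A hierarchy of columns

We build a tree of depth $L$. Each node $v$ has a row set $R_v$ and a column set $Y_v$. The root has $R_v=[m]$ and $Y_v=J$.

To split a node $v$ of depth $l$, put $\sigma_a=S_{l+1}(4h)^{-a}$ for $1\le a\le D+1$. Repeat the following until $Y_v$ is exhausted.

1. Choose a remaining column $b$. Let $Z_a$ be the set of remaining columns that are $(h,\sigma_a)$-close to $b$ on $R_v$.
2. These sets are nested and have weights in $[1,N^2]$. Choose $a\le D$ such that the weight of $Z_a$ is at most $N^{2/D}$ times that of $Z_{a+1}$.
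3. Create a candidate child $c$ with center $b_c=b$, columns $Y_c=Z_{a+1}$, and rows $R_c=\{i\in R_v:r_{ib}\le\sigma_a\}$. Remove all of $Z_a$.

Keep only the candidates with one common index $a$, chosen to maximize their total weight. They retain at least a fraction $1/(DN^{2/D})$ of the weight of $Y_v$. The tree has four properties.

**(T1)** *At depth $l$, we have $I_j(t)\subseteq R_v$ for $j\in Y_v$, and $r\le S_l$ on $R_v\times Y_v$.*

This holds at the root. Let $j\in Y_c$. If $i\in I_j(t)\subseteq R_v$, then $r_{ib}\le h(t+\sigma_{a+1})\le\sigma_a$. If $i\in R_c$, then $r_{ij}\le2h\sigma_a\le S_{l+1}$.

**(T2)** *The centers of two children of $v$ are not $(h,\sigma_a)$-close on $R_v$.*

Indeed, the later center survived the removal of the earlier set $Z_a$.

**(T3)** *Columns in different children of a depth-$l$ node $v$ differ by at least $S_l/B^2$ on some row of $R_v$.*

Let $j$ belong to the earlier child, with center $b$, and let $k$ belong to the later one. Suppose $|r_{ij}-r_{ik}|\le\sigma_{a+1}$ on $R_v$. Then each of $r_{ik},r_{ib}$ is at most $h$ times the other, plus $2h\sigma_{a+1}$. So $k$ is $(h,\sigma_a)$-close to $b$ and would have been removed. Finally, $\sigma_{a+1}\ge S_l/B^2$.

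**(T4)** *Every leaf has exactly one column.*

Suppose $j,k$ share a leaf. On the rows of that leaf, both slacks are at most $Kt/16$. Any other row $i$ lies in $R_v\setminus R_c$ for two consecutive nodes $v,c$ on the path to the leaf. There $r_{ib_c}>4h\sigma_{a+1}$, so both slacks are within a factor $2h$ of $r_{ib_c}$. Since $4h^2\le K/8$, the two columns are $(K/8,t)$-close, and hence $j=k$.

Let $E$ be the set of pairs $(i,j)$, called edges, with $j$ a leaf column and $r_{ij}\le t$. We have shown that

$$\sum_{j\in J}|I_j(t)|\le(DN^{2/D})^L|E|=\Gamma^{O(1)}|E|.\tag{4}$$

### Step 2: Regularization

A *bundle* of depth $l$ is the set of edges of $E$ that have a given row and whose columns lie below a given depth-$l$ node. Each edge lies in one bundle of each depth. Round the sizes of these bundles up to powers of two. This gives the edge a profile

$$D_0\ge D_1\ge\dots\ge D_L=1.$$

There are at most $(2\lambda)^L$ profiles. Put $\rho=2(2\lambda)^L=\Gamma^{o(1)}$. If $|E|\le\rho n\Gamma^2$, the theorem follows from (4), so assume otherwise.

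Keep only the edges with the most frequent profile. Then delete every column with fewer than $\Gamma^2$ remaining edges, and every node with no remaining column below it. Let $E'$ be the remaining edge set. We have $|E'|\ge|E|/\rho$, and the following bounds hold.

- At most $2\rho|E'|/D_l$ bundles of depth $l$ meet $E'$, and each has at most $D_l$ edges.
- At most $|E'|/\Gamma^2$ leaves remain.
- Every remaining node has at least $\Gamma^2$ bundles that meet $E'$. So the number $n_l$ of remaining nodes at depth $l$ satisfies

$$n_l\le\frac{2\rho|E'|}{D_l\Gamma^2}.\tag{5}$$

### Step 3: The profile has no large jump

We claim that

$$D_l<16\rho\Gamma D_{l+1}\qquad(0\le l<L).\tag{6}$$

Suppose this fails at $l$. Sample the remaining leaf columns independently with probability $p=16\rho\Gamma/D_l\le1/D_{l+1}$.

Call a depth-$l$ bundle *rich* if it contains at least $D_l/(4\rho)$ edges of $E'$. Rich bundles contain at least half of $E'$, so there are at least $|E'|/(2D_l)$ of them.

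Fix a rich bundle. A child of its node that carries $k\le D_{l+1}$ of its $E'$-edges has one of them sampled with probability at least $pk/2$. These events are independent across children, and their probabilities sum to at least $2\Gamma$. By Chebyshev's inequality, at least $\Gamma$ of them occur with probability at least $1/2$.

Apply Lemma 7 at each depth-$l$ node $v$. Take $R=R_v$ and $S=S_l$, let $W$ be the sampled columns below $v$, and let the children of $v$ define the classes. The hypotheses follow from (T1) and (T3). Summing over $v$ and averaging over the sampling gives

$$\frac{|E'|}{4D_l}\le O(\lambda^2)\,p\,\frac{|E'|}{\Gamma^2}=\frac{O(\lambda^2\rho)}{\Gamma}\cdot\frac{|E'|}{D_l}.$$

This is false for large $N$, which proves (6).

### Step 4: Regions of small total measure

Assign a polytope to each remaining node. The root receives $\mathbb R^d$. If $v$ was split with the scale $\sigma=\sigma_a$, its child $c$ receives

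$$P_c=\{x\in P_v:\ell_{b_c}(x)\le\ell_{b_{c'}}(x)+2\sigma\text{ for every remaining sibling }c'\}.$$

Each polytope has at most $n$ defining inequalities. Since $r\ge0$, induction gives $s_i\in P_c$ for all $i\in R_c$.

We claim that siblings $c,c'$ whose polytopes have measure at least $N^{-3}$ have disjoint cores. Write $b,b'$ for their centers, and suppose $z$ lies in both cores. The function $\ell_{b'}-\ell_b+2\sigma$ is one of the defining functions of $P_c$. It is at most $4\sigma$ at $z$, because $z\in P_{c'}$. By the definition of the core,

$$|\ell_{b'}-\ell_b|\le4\lambda^{23}\sigma\qquad\text{on }P_c\cap T.$$

Take $i_0\in I_b(t)$ and any $i\in R_v$. Put

$$\alpha=\frac{\sigma}{r_{ib}+\sigma},\qquad x=(1-\alpha)s_{i_0}+\alpha s_i.$$

By convexity, $x\in P_v\cap T$. For every column $k$,

$$\ell_b(x)-\ell_k(x)\le(1-\alpha)r_{i_0b}+\alpha r_{ib}\le2\sigma,$$

so $x\in P_c$. Extrapolating the affine function $\ell_{b'}-\ell_b$ from $s_{i_0}$ and $x$ to $s_i$ gives

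$$|r_{ib'}-r_{ib}|\le8\lambda^{23}(r_{ib}+\sigma).$$

The same bound holds with $b$ and $b'$ exchanged. The centers are thus $(h,\sigma)$-close on $R_v$, contradicting (T2). This proves the claim.

By Lemma 6, the children of $v$ with measure at least $N^{-3}$ have total measure at most $2\gamma(P_v)$. The other children contribute at most $N^{-2}$ in total at each depth. Therefore

$$\sum_{\text{leaves }v}\gamma(P_v)\le2^{L+1}.\tag{7}$$

### Step 5: A set with a short description

Mark the root. Mark each remaining child of a marked depth-$l$ node independently with probability $D_{l+1}/D_l$. A depth-$l$ node is then marked with probability $D_l/D_0$. Let $Z$ be the union of the polytopes of the marked leaves. By (7),

$$\mathbb E\,\gamma(Z)\le2^{L+1}/D_0.$$

To describe $Z$, list the following for each marked internal node: its scale, and the centers, offsets and marks of its remaining children. By (5) and (6), the expected number of symbols is

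$$O\Big(\sum_{l<L}\frac{D_l}{D_0}\,n_{l+1}\Big)=O\Big(\frac{L\rho^2}{\Gamma}\cdot\frac{|E'|}{D_0}\Big).$$

Let $U_i$ count the marked leaves $j$ with $(i,j)\in E'$. If $U_i>0$, then $s_i\in Z$. Condition on one such leaf being marked. At most $D_l$ other such leaves have their last common ancestor with it at depth $l$, and each of them is marked with conditional probability $1/D_l$. Hence $\mathbb EU_i^2\le(L+1)\mathbb EU_i$. The second-moment inequality gives

$$\mathbb E\,\#\{i:s_i\in Z\}\ge\sum_i\frac{\mathbb EU_i}{L+1}=\frac{|E'|}{(L+1)D_0}.$$

Lemma 4 applies to every outcome of the marking. Averaging its bound and multiplying by $D_0$ yields

$$\frac{|E'|}{L+1}\le2^{L+2}m+O\Big(\frac{\lambda L\rho^2}{\Gamma}\Big)|E'|.$$

For large $N$, the last term is at most half of the left side. Thus

$$|E|\le\rho|E'|\le\rho(L+1)2^{L+3}m.$$

Together with (4), this proves Theorem 2. ∎

## References

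[1] W. Xia, Q. Ding, J. Liang, X. Zhang. Dual-guided hierarchical edge localization for large-scale optimal transport across dimensions. arXiv:2609.13010, 2026.

[2] B. Schmitzer. A sparse multiscale algorithm for dense optimal transport. *J. Math. Imaging Vis.* 56, 2016.

[3] *deblais: A network simplex for exact optimal transport in linear memory.* arXiv:2612.10976, 2026.

[4] B. Genest, D. Coeurjolly. Scalable exact optimal transport assignments. arXiv:2612.22399, 2026.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[6] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. *SODA*, 2022.

[7] S. C. Liu, Z. Song, H. Zhang. Breaking the $n$-pass barrier: a streaming algorithm for maximum weight bipartite matching. arXiv:2009.06106, 2020.

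[8] T. Feder, R. Motwani. Clique partitions, graph compression and speeding-up algorithms. *J. Comput. Syst. Sci.* 51, 1995.

[9] B. Awerbuch. Complexity of network synchronization. *J. ACM* 32, 1985.

[10] H. Gabow, R. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Comput.* 18, 1989.

[11] G. Zuzic. A simple boosting framework for transshipment. *ESA*, 2023.

[12] I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

[13] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008. (Contains Nazarov's bound for polytopes.)

[14] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.

[15] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inf. Process. Lett.* 24, 1987.

[16] S. Karlin, F. Proschan, R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11, 1961.

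[17] A. Novikoff. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.

[18] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
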